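\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,enumerate,fullpage}
\newcommand{\vote}{\mathsf{vote}}
\newcommand{\wt}{\mathsf{wt}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Low}{\mathsf{Low}}
\newcommand{\up}{^{\uparrow}}
\newcommand{\dn}{^{\downarrow}}
\newtheorem{new-claim}{Claim}

\title{Optimal Popular Matchings in Random Markets\\ and Linear-Delay Listing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\pagestyle{plain}
\maketitle

\begin{abstract}
Let $G=(A\cup B,E)$ be a bipartite graph with $n$ vertices, $m$ edges, and strict preference lists. Finding a min-cost popular matching in $G$ is NP-hard, even approximately, and the popular matching polytope can have near-exponential extension complexity. We show that both barriers disappear in random instances of every density. Suppose each vertex on one side has a uniformly random list of an arbitrarily prescribed length, and each vertex on the other side ranks its neighbors uniformly at random, all independently. Then, with probability at least $1-1/n$, the popular matching polytope has an extended formulation of polynomial size, and an exact algorithm finds a min-cost popular matching in polynomial time for every cost function. The main step is to prove that the expected number of dominant matchings is $O(n^2\log n)$.

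We also prove an exchange theorem for popular matchings that holds in every bipartite instance with strict preferences. It allows us to list all popular matchings, or all those that contain a given edge, with $O(m)$ delay.
\end{abstract}

\section{Introduction}
\label{intro}
Our input is a bipartite graph $G=(A\cup B,E)$ on $n$ vertices and $m$ edges, in which every vertex ranks its neighbors strictly and every edge has a rational cost. We refer to $A$ as the men and to $B$ as the women. A planner wants the cheapest matching that the participants will not vote out.

In an election between two matchings, a vertex votes for the one that gives it the better partner and abstains if it fares equally in both. Being unmatched is worse than having any partner. Let $\phi(M,N)$ denote the number of votes for $M$ against $N$.

\begin{definition}
A matching $M$ is {\em popular} if $\phi(M,N)\ge\phi(N,M)$ for every matching $N$. It is {\em dominant} if, in addition, this inequality is strict whenever $|N|>|M|$.
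\end{definition}

An edge {\em blocks} $M$ if its endpoints prefer each other to their assignments in $M$, and $M$ is {\em stable} if no edge blocks it. Stable matchings are popular~\cite{Gar75}, and both stable and dominant matchings always exist~\cite{GS62,HK13}. For example, take the path $a_2,b_1,a_1,b_2$, where $a_1$ and $b_1$ rank each other first. It has two popular matchings: the stable matching $\{(a_1,b_1)\}$ and the dominant matching $\{(a_1,b_2),(a_2,b_1)\}$.

Cseh and Kavitha~\cite{CK} introduced dominant matchings and showed that they are the images of the stable matchings of a larger graph $G'$. They also proved that every edge of a popular matching belongs to a stable matching or to a dominant one, which solves the problem of one forced edge in linear time. Attempts to go further have met strong hardness results. It is NP-hard to decide if a popular matching contains two given edges, or if any popular matching is neither stable nor dominant. The min-cost popular matching problem is NP-hard to approximate within any factor~\cite{FKPZ}. The {\em popular matching polytope}, i.e., the convex hull of the incidence vectors of popular matchings, can have extension complexity $2^{\Omega(m/\log m)}$~\cite{FK}.

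These results use carefully built instances, and we ask whether a typical instance is hard too. For complete lists the min-cost problem is known to be easy (see~\cite{FKPZ}), so the model has to allow incomplete lists.

\begin{definition}
\label{def:random}
Fix the sets $A,B$ and a number $k_b\in\{0,\ldots,|A|\}$ for each woman $b$. In a {\em random instance}, the list of $b$ is a uniformly random sequence of $k_b$ distinct men, and each man ranks the women who list him in a uniformly random order. All these choices are independent.
\end{definition}

The two sides may have different sizes, and our bounds do not depend on the numbers $k_b$. By conditioning on the degrees of the women, the bounds also apply when all edges are present independently with a common probability, however small or large, and preferences are uniformly random.

One might try to go through all popular matchings of such an instance. However, suppose $|A|=|B|$ and the edge probability is $c/n$ for a constant $c>0$. With high probability, linearly many components are copies of the path above, so there are $2^{\Omega(n)}$ popular matchings. Going through the stable matchings of $G'$ fails as well, since each isolated edge of $G$ doubles their number.

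\subsubsection{Our contribution.}
Our main result is that exact optimization over popular matchings takes polynomial time on almost all instances of this model.

\begin{theorem}
\label{thm:main}
There is a deterministic algorithm that returns a min-cost popular matching for every bipartite instance with strict preferences and every rational cost function. For any $\varepsilon\in(0,1)$, a random instance has the following two properties with probability at least $1-\varepsilon$.
\begin{enumerate}[(a)]
\item For every cost function, the algorithm runs in the time of $O(\varepsilon^{-2}n^3\log^2 n)$ minimum cut computations on networks with $O(n)$ nodes and $O(m)$ arcs.
\item The popular matching polytope has an extended formulation with $O(\varepsilon^{-2}mn^3\log^2 n)$ inequalities.
\end{enumerate}
\end{theorem}

In particular, the costs may be chosen by an adversary who has seen the instance. Theorem~\ref{thm:main} rests on the following count.

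\begin{theorem}
\label{thm:count}
In a random instance, the expected number of dominant matchings is $O(n^2\log n)$ and the expected number of stable matchings is $O(n\log n)$.
\end{theorem}

Our third result involves no randomness. A {\em box} $L$ specifies a set $L_v$ of permitted assignments for every vertex $v$, where being unmatched counts as an assignment. A matching is {\em in} $L$ if every vertex gets a permitted assignment. The {\em delay} of a listing algorithm is the longest time it spends before the first output, between two outputs, or after the last one.

\begin{theorem}
\label{thm:list}
Let $G$ be any bipartite instance with strict preferences. If a box contains a stable matching or a dominant matching, then the popular matchings in it can be listed without repetition, with $O(m)$ delay and $O(n^2)$ space. The same bounds hold for listing all popular matchings, those that contain a given edge, those that avoid a given edge, those of maximum size, and those of minimum size.
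\end{theorem}

The first output for a forced edge recovers the linear time bound of~\cite{CK}. The hypothesis on the box cannot be dropped unless $\mathrm{P}=\mathrm{NP}$, since two forced edges form a box. The proofs proceed as follows.

\begin{enumerate}[(i)]
\item Every popular matching is spliced together from a stable matching and a dominant matching. For a fixed pair, the valid splices are the closed sets of a digraph, so the cheapest one is found by a minimum cut.

\item Any stable (similarly, dominant) matching can absorb the stable (resp., dominant) part of a popular matching without using an edge outside the two matchings. This exchange theorem lets us divide a box into pieces in which a Horn formula finds popular matchings.

\item To count dominant matchings, we keep only those stable matchings of $G'$ in which no matched pair can be lowered to the other level. This removes the exponential overcount. What remains is bounded by the product of a probability and two beta integrals.
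\end{enumerate}

\subsubsection{Related results.}
A min-cost popular matching can be found in $O^*(2^{n/4})$ time~\cite{Kav20}, and in polynomial time when the treewidth is bounded~\cite{FKPZ}. Faenza and Kavitha~\cite{FK} find in polynomial time a matching that costs no more than the optimum, at the price that it may lose an election by a factor of~2. Our certificates are the witnesses of Kavitha~\cite{Kav16}, whose parities were studied in~\cite{Kav18}. The decomposition into a stable part and a dominant part, and the fact that each part extends to the whole graph, are due to Cseh and Kavitha~\cite{CK}. Our exchange theorem adds control over the edges used in these extensions. It adapts the classical median operation on stable matchings (see~\cite{GI89}).

Knuth~\cite{Knu76} expressed the expected number of stable matchings for complete lists as an integral. Pittel showed that it has order $n\log n$ when the sides are equal~\cite{Pit89}, and later extended the method to independent random edges~\cite{Pit24}. Our count starts from an integral of this kind. Stable matchings with random incomplete lists are also studied in~\cite{PS24}. Gusfield~\cite{Gus87} showed how to list stable matchings efficiently. For {\em one-sided} preferences, random popular matchings were studied by Mahdian~\cite{Mah06} and their listing by McDermid and Irving~\cite{MI11}. For two-sided preferences with incomplete lists, we know of no earlier average-case algorithm for the min-cost problem and no earlier polynomial-delay algorithm for listing.

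\paragraph{Organization of the paper.}
Section~\ref{sec:char} describes popular matchings by constraints on single edges, and Section~\ref{sec:set} proves the exchange theorem. Sections~\ref{sec:list}, \ref{sec:count}, and~\ref{sec:opt} prove Theorems~\ref{thm:list}, \ref{thm:count}, and~\ref{thm:main}, respectively. When stating running times, we assume that isolated vertices have been removed.

\section{A local characterization of popular matchings}
\label{sec:char}
Let $V=A\cup B$. We write $M(v)$ for the partner of $v$ in $M$. If $v$ is unmatched then $M(v)=\emptyset$, and we treat $\emptyset$ as the last choice of $v$. Let $\vote_v(r,r')$ be $1$ if $v$ prefers $r$ to $r'$, $-1$ if $v$ prefers $r'$ to $r$, and $0$ if $r=r'$. For an edge $(a,b)$, where $a\in A$ and $b\in B$, put
\[
\wt_M(a,b)=\vote_a(b,M(a))+\vote_b(a,M(b))\in\{-2,0,2\}.
\]
Edges of $M$ have weight 0, and the edges of weight 2 are the blocking edges.

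\begin{definition}
A {\em certificate} is a matching $M$ together with {\em heights} $h:V\to\{-1,0,1\}$ such that:
\begin{enumerate}[(C1)]
\item $h(a)=h(b)$ for every $(a,b)\in M$;
\item unmatched men have height at least $0$ and unmatched women have height at most $0$;
\item $h(a)+\wt_M(a,b)\le h(b)$ for every $(a,b)\in E$.
\end{enumerate}
It is {\em even} if all heights are $0$, {\em odd} if all heights are $\pm1$, and {\em pure} in either case.
\end{definition}

\begin{theorem}[from \cite{CK,Kav16}]
\label{thm:known}
A matching is popular if and only if it has a certificate, stable if and only if it has an even certificate, and dominant if and only if it has an odd certificate.
\end{theorem}

The first statement is usually given for the {\em witness} $\alpha_a=-h(a)$, $\alpha_b=h(b)$, with all unmatched vertices at 0 (see~\cite[Theorem~5]{FK}). The two forms agree because moving an unmatched vertex to height 0 preserves (C1)--(C3). The second statement is the definition of stability. The third is from~\cite[Section~3]{CK}, where level $i\in\{0,1\}$ of $G'$ is our height $2i-1$.

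We next recall the decomposition of~\cite{CK}. Let $M$ be popular. Let $K^+$ be the smallest set that contains the woman of every blocking edge, the partner of each of its matched women, and every woman joined to one of its men by an edge of weight at least 0. Define $K^-$ in the same way with men and women interchanged. We call $K(M)=K^+\cup K^-$ the {\em core} of~$M$.

\begin{lemma}
\label{lem:core}
A popular matching $M$ has a certificate $X_M$ with height $1$ on $K^+$, $-1$ on $K^-$, and $0$ elsewhere. Moreover, if the matching of any certificate agrees with $M$ on $K(M)$, then its heights agree with those of $X_M$ on $K(M)$.
\end{lemma}
\begin{proof}
Take a certificate whose matching agrees with $M$ on $K(M)$. The edges used to build $K^+$ and $K^-$ have both endpoints in $K(M)$, so their weights are the same as for $M$. By (C3), the woman of a blocking edge has height 1. A woman of height 1 is matched by (C2), and her partner has height 1 by (C1). An edge of nonnegative weight from a man of height 1 leads to a woman of height 1. So all of $K^+$ has height 1, and symmetrically all of $K^-$ has height $-1$.

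Applied to a certificate of $M$ itself, this shows that $K^+$ and $K^-$ are disjoint and that each is a union of matched pairs. Hence $X_M$ is well defined and satisfies (C1) and (C2). Condition (C3) is clear for edges of weight $\pm2$. For an edge $(a,b)$ of weight 0, it holds because $a\in K^+$ implies $b\in K^+$, and $b\in K^-$ implies $a\in K^-$. \qed
\end{proof}

The next lemma is complementary slackness, as in~\cite{Kav18}. We include the short proof.

\begin{lemma}
\label{lem:tight}
Let $(M,h)$ be a certificate and let $N$ be a popular matching.
\begin{enumerate}[(i)]
\item On every edge of $N$, (C3) holds with equality, so the endpoints have heights of equal parity.
\item A vertex matched in $N$ but not in $M$ has height $0$.
\item A vertex matched in $M$ but not in $N$ has height $1$ if it is a man and $-1$ if it is a woman.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\alpha_a=-h(a)$ and $\alpha_b=h(b)$ at vertices matched in $M$, and $\alpha_v=0$ elsewhere. Then $\sum_v\alpha_v=0$. For $(a,b)\in N$ we have $\wt_M(a,b)\le h(b)-h(a)\le\alpha_a+\alpha_b$. For $v$ unmatched in $N$ we have $\vote_v(\emptyset,M(v))\le\alpha_v$. The left sides add up to $\phi(N,M)-\phi(M,N)$, which is 0 because both matchings are popular. So all these inequalities are tight, and this gives (i)--(iii). \qed
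\end{proof}

An edge is {\em popular} if some popular matching contains it, and its endpoints are then {\em popular partners}. By~\cite{CK}, the popular edges are obtained from the edges of stable matchings in $G$ and $G'$, so all of them can be found in $O(m)$ time~\cite{Gus87,GI89}. By Lemma~\ref{lem:tight}(iii), a vertex matched in a stable matching is matched in every popular matching. We call such vertices {\em stable} and the others {\em unstable}.

We now regard a certificate $X=(M,h)$ as giving every vertex the {\em state} $X(v)=(h(v),M(v))$. The {\em parity} of a state is that of its height. By Lemma~\ref{lem:tight}(iii) with $N$ stable, $X(v)$ lies in the following set $\Sigma_v$, where $r$ ranges over the popular partners of $v$:
\begin{itemize}
\item for a stable vertex, the states $(-1,r)$, $(0,r)$, and $(1,r)$;
\item for an unstable man, the states $(0,\emptyset)$, $(1,\emptyset)$, and $(1,r)$;
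\item for an unstable woman, the states $(0,\emptyset)$, $(-1,\emptyset)$, and $(-1,r)$.
\end{itemize}
For an edge $e=(a,b)$, define functions on the states of $a$ and of $b$, respectively, by
\[
p_e(h,r)=h+\vote_a(b,r),\qquad q_e(h,r)=h-\vote_b(a,r).
\]
An assignment $X$ of states {\em satisfies} $e$ if $p_e(X(a))\le q_e(X(b))$ and, in case $e$ is popular, equality holds and $X(a),X(b)$ have the same parity.

\begin{lemma}
\label{lem:local}
An assignment of states $X(v)\in\Sigma_v$ is a certificate if and only if it satisfies every edge.
\end{lemma}
\begin{proof}
A certificate satisfies every edge by (C3) and Lemma~\ref{lem:tight}(i). Conversely, suppose all edges are satisfied and $X(a)=(h,b)$. Then $e=(a,b)$ is popular, so $q_e(X(b))=h$ and the height of $b$ has the parity of $h$. Hence the vote of $b$ on $e$ is even, i.e., zero, and $X(b)=(h,a)$. The same argument applies to women. Thus $X$ describes a matching and (C1) holds. Condition (C2) is built into $\Sigma_v$, and (C3) is the inequality $p_e\le q_e$. \qed
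\end{proof}

\section{The set of popular matchings}
\label{sec:set}
In intermediate steps we allow states with any integer height. We order the states of a vertex {\em that have the same parity}, first by height. At equal heights, the larger state is the one with the worse partner for a man, and the one with the better partner for a woman. Distinct heights of the same parity differ by at least 2, so every $p_e$ and every $q_e$ is nondecreasing in this order.

Fix a parity $\sigma$ and a certificate $X$. Let $X\up$ (resp., $X\dn$) be obtained from $X$ by adding (resp., subtracting) 1 at every height whose parity is not $\sigma$. We call this {\em rounding to $\sigma$}.

{\em Both $X\up$ and $X\dn$ satisfy every edge.} Indeed, if the endpoints of $e$ have the same parity in $X$, then $p_e$ and $q_e$ change by the same amount. Otherwise $e$ is not popular, and (C3) is strict on $e$ because weights are even. In this case only one side changes, and it changes by 1.

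\begin{theorem}[Exchange]
\label{thm:exchange}
Let $X,Q$ be certificates and $\sigma$ a parity such that $X(v)=Q(v)$ whenever the parity of $Q(v)$ is not $\sigma$. Then there is a certificate $Z$ such that for every vertex $v$:
\begin{enumerate}[(i)]
\item $Z(v)$ has the parity of $Q(v)$;
\item $Z(v)=X(v)$ if $X(v)$ and $Q(v)$ have the same parity;
\item the partner of $v$ in $Z$ is its partner in $X$ or its partner in $Q$.
\end{enumerate}
\end{theorem}
Note that the hypothesis holds for every $X$ when $Q$ is pure of parity $\sigma$.

\begin{proof}
Let $W$ be the set of vertices where $Q$ has parity $\sigma$, and round $X$ to $\sigma$. For $v\in W$, let $Z(v)$ be the median of $X\dn(v)$, $X\up(v)$, and $Q(v)$. For $v\notin W$, let $Z(v)=Q(v)=X(v)$. Properties (i)--(iii) are immediate, so it remains to check the conditions of Lemma~\ref{lem:local}.

\smallskip
\noindent{\em $Z(v)$ lies in $\Sigma_v$.} This needs proof only if $v\in W$ and the parity of $X(v)$ is not $\sigma$. If $v$ is an unstable man, then according as $\sigma$ is odd or even, the states $X\dn(v),Q(v),X\up(v)$ have the form
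\[
(-1,\emptyset)<(1,r)\le(1,\emptyset)\qquad\text{or}\qquad(0,r)\le(0,\emptyset)<(2,r),
\]
where $r$ may be $\emptyset$. For an unstable woman they have the form
\[
(-1,\emptyset)\le(-1,r)<(1,\emptyset)\qquad\text{or}\qquad(-2,r)<(0,\emptyset)\le(0,r).
\]
In these four cases $Z(v)=Q(v)$. If $v$ is stable and $Z(v)\ne Q(v)$, then $Z(v)=X\up(v)<Q(v)$ or $Z(v)=X\dn(v)>Q(v)$. Either way, its height lies between those of $X(v)$ and $Q(v)$, so $Z(v)\in\Sigma_v$.

\smallskip
\noindent{\em $Z$ satisfies every edge $e=(a,b)$.} If $a,b\notin W$, this holds because it holds for $Q$. If $a,b\in W$, then each of $X\dn,X\up,Q$ satisfies $e$. The nondecreasing functions $p_e,q_e$ commute with medians, and medians preserve inequalities and equalities. So $Z$ satisfies $e$.

Suppose $a\in W$ and $b\notin W$. Then $e$ is not popular, since its endpoints have different parities in $Q$. Both $p_e(X\dn(a))$ and $p_e(Q(a))$ are at most $q_e(Z(b))$, hence so is the median $p_e(Z(a))$. The remaining case is symmetric, with $X\up$ in place of $X\dn$. \qed
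\end{proof}

\subsection{Splicing two certificates}
A {\em splice} of certificates $P$ and $Q$ is a certificate $X$ with $X(v)\in\{P(v),Q(v)\}$ for all $v$. For $T\subseteq V$, let $X^T$ be the assignment that equals $P$ on $T$ and $Q$ outside $T$. A set of nodes in a digraph is {\em closed} if no arc leaves it.

\begin{lemma}
\label{lem:splice}
Given $P$ and $Q$, we can build in $O(m)$ time a digraph on $V$ such that $X^T$ is a certificate if and only if $T$ is closed.
\end{lemma}
\begin{proof}
For each edge $e=(a,b)$, add the arc $a\to b$ if the states $P(a),Q(b)$ fail to satisfy $e$, and add the arc $b\to a$ if the states $Q(a),P(b)$ fail to satisfy $e$. Since $P$ and $Q$ satisfy every edge, the statement follows from Lemma~\ref{lem:local}. \qed
\end{proof}

\begin{corollary}
\label{cor:structure}
Choose any one odd certificate $Q_D$ for each dominant matching $D$. A matching is popular if and only if it is the matching of a splice of $(S,0)$ and $Q_D$, for some stable $S$ and dominant $D$.
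\end{corollary}
\begin{proof}
A splice is a certificate, so its matching is popular. Conversely, let $M$ be popular. Theorem~\ref{thm:exchange}, applied to $X_M$ and any even certificate, gives an even certificate $(S,0)$ that equals $X_M$ outside $K(M)$. Applied to $X_M$ and any odd certificate, it gives a dominant matching $D$ that agrees with $M$ on $K(M)$. By Lemma~\ref{lem:core}, $Q_D$ equals $X_M$ on $K(M)$. \qed
\end{proof}

\section{Listing popular matchings}
\label{sec:list}
Our algorithm repeatedly looks for a second popular matching in a box and then splits the box between the two. A state of $v$ is {\em permitted} if its partner belongs to $L_v$, and a certificate is in $L$ if all its states are permitted. A {\em pattern} prescribes a parity for every vertex. Once the pattern is fixed, the search can be written with implications, as is familiar for stable matchings~\cite{Fed92}.

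\begin{lemma}
\label{lem:pattern}
Given a box and a pattern, in $O(m)$ time we can find a certificate in the box with this pattern, or decide that there is none. This remains true if its matching must differ from a given matching $M$.
\end{lemma}
\begin{proof}
Let $C_v$ be the chain of permitted states in $\Sigma_v$ of the prescribed parity. There is no certificate if some $C_v$ is empty or if the pattern gives different parities to the endpoints of a popular edge.

Otherwise, introduce a Boolean variable $[X(v)\ge s]$ for every $s\in C_v$. The variable of the least state is true, and each other variable implies that of the preceding state. For every edge $e=(a,b)$ and integer $j$, add the clause
\begin{equation}
\label{eq:imp}
[p_e(X(a))\ge j]\ \Rightarrow\ [q_e(X(b))\ge j],
\end{equation}
and add its converse if $e$ is popular. By monotonicity each bracket is a variable or the constant false, and only a constant number of values $j$ matter. So there are $O(m)$ clauses, and scanning the preference lists constructs them in $O(m)$ time. By Lemma~\ref{lem:local}, the solutions are exactly the desired certificates.

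Every clause is a unit clause or an implication between two variables. Graph search therefore either detects a contradiction or finds the variables forced to be true and those forced to be false. Setting all unforced variables to false gives the least solution. Now make the strongly connected components of the unforced variables true one at a time, sinks first. This produces a chain of solutions.

Suppose $v$ has state $s$ in some solution. Then $[X(v)\ge s]$ is not forced to be false. The variable of the next state, if there is one, is not forced to be true and is not implied by $[X(v)\ge s]$. Hence $v$ has state $s$ in some member of the chain. Consequently, if any solution has a matching other than $M$, then so does a member of the chain. After comparing the least solution with $M$, we only need to inspect the vertices whose states change. This takes $O(m)$ time in total. \qed
\end{proof}

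To handle all patterns at once, we use a pure certificate $P$ as a reference. Let $\pi$ be its parity.

\begin{definition}
A certificate $X$ is {\em anchored} at $P$ if $X(v)=P(v)$ whenever $X(v)$ has parity $\pi$. These vertices $v$ are {\em frozen} in $X$. A box is {\em anchored} at $P$ if $X_M$ is anchored at $P$ for every popular matching $M$ in the box.
\end{definition}

Every sub-box of an anchored box is anchored, whether or not it contains $P$.

\begin{lemma}
\label{lem:anchor}
Suppose $P$ is in the box $L$ and all pure certificates of parity $\pi$ in $L$ have the same matching. Then $L$ is anchored at $P$.
\end{lemma}
\begin{proof}
Let $M$ be a popular matching in $L$, and apply Theorem~\ref{thm:exchange} to $X_M$ and $P$. The resulting certificate is pure of parity $\pi$ and lies in $L$, so its matching is that of $P$. Hence $X_M$ and $P$ give the same partner to every vertex where $X_M$ has parity $\pi$. If $\pi$ is even, then both heights are 0 there. If $\pi$ is odd, then these vertices form $K(M)$, and the heights agree by Lemma~\ref{lem:core}. \qed
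\end{proof}

\begin{lemma}
\label{lem:other}
Given $P$, a box $L$ anchored at $P$, and a popular matching $M$ in $L$, in $O(m)$ time we can find a certificate in $L$ whose matching is not $M$, or decide that there is none.
\end{lemma}
\begin{proof}
The box contains an anchored certificate, namely $X_M$. We use the following claim, whose proof closes this section.

\begin{new-claim}
\label{clm:horn}
In $O(m)$ time we can find an anchored certificate $Q$ in $L$ whose frozen vertices are frozen in every anchored certificate in $L$.
\end{new-claim}

Apply Lemma~\ref{lem:pattern} with the pattern of $Q$. If it finds a matching other than $M$, we are done. So assume that all certificates in $L$ with this pattern, including $Q$, have the matching $M$.

Let $N$ be any popular matching in $L$, and let $\sigma$ be the parity opposite to $\pi$. Both $X_N$ and $Q$ equal $P$ on the frozen vertices of $Q$, so Theorem~\ref{thm:exchange} applies to them. It yields a certificate in $L$ with the pattern of $Q$, and therefore with the matching $M$. Thus $N$ agrees with $M$ wherever $X_N$ has parity $\sigma$. As in Lemma~\ref{lem:anchor}, the heights of $X_N$ and $Q$ agree there too: either they are 0, or these vertices form $K(N)$. Everywhere else $X_N$ equals $P$. So $X_N$ is a splice of $P$ and $Q$.

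In the digraph of Lemma~\ref{lem:splice}, let $T$ be the set of vertices that cannot reach a vertex whose state in $P$ is not permitted. This is the largest closed set for which $X^T$ lies in $L$. If some $N\ne M$ exists, then $T$ contains a vertex with different partners in $P$ and $Q$. Hence either the matching of $X^T$ differs from $M$, or $M$ is the only popular matching in $L$. \qed
\end{proof}

We can now state the algorithm. It computes the popular edges and uses Lemma~\ref{lem:pattern} to find a pure certificate in the given box. Let $\pi$ be its parity. The following recursive procedure takes a box $L$, a certificate $X$ in $L$ with matching $M$, and possibly an anchor. The first call has no anchor.

\begin{enumerate}
\item If there is no anchor, use Lemma~\ref{lem:pattern} to look for a pure certificate $X'$ of parity $\pi$ in $L$ with a matching $M'\ne M$. If one exists, go to step~3. Otherwise make $X$ the anchor.
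\item Use Lemma~\ref{lem:other} to look for a certificate $X'$ in $L$ with a matching $M'\ne M$. If there is none, return.
\item Choose $v$ with $M'(v)\ne M(v)$. Make a recursive call with $L_v$ replaced by $\{M'(v)\}$, the certificate $X'$, and the current anchor, if any. Then delete $M'(v)$ from $L_v$ and go to step~1.
\end{enumerate}
Following Uno~\cite{Uno03}, a call at even depth outputs its matching $M$ when it starts, and a call at odd depth does so when it returns.

\paragraph{Correctness of the algorithm.}
As long as there is no anchor, $X$ is pure of parity $\pi$. When an anchor is chosen, the box is anchored at it by Lemma~\ref{lem:anchor}, and so are all its sub-boxes. Step~3 partitions the box into a part that contains $M'$ and a part that contains $M$. A call returns only when $M$ is the sole popular matching left in its box. Hence each popular matching of the original box belongs to exactly one call.

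\paragraph{Running time of the algorithm.}
Regard the start and the return of a call as events. Consecutive events are $O(m)$ time apart. A start at odd depth is followed by a start at even depth or a return at odd depth, and so is a return at even depth. Thus one of any two consecutive events produces an output. Each recursive call fixes the partner of a new vertex, so the depth is at most $n$. We store $O(n)$ data per active call, together with the $O(m)$ deleted assignments that have to be restored. So the space is $O(n^2)$.

\medskip
This proves the first statement of Theorem~\ref{thm:list}, and the box with no restrictions gives all popular matchings. Forcing or forbidding one edge restricts a single vertex. By Corollary~\ref{cor:structure}, such a box contains a stable or a dominant matching whenever it contains a popular one.

By Lemma~\ref{lem:tight}, every popular matching covers all vertices of a stable matching $S$ and only vertices of a dominant matching $D$. So the popular matchings of minimum (resp., maximum) size are those that cover exactly the vertices of $S$ (resp., $D$). These are again boxes of the required kind, and Theorem~\ref{thm:list} follows.

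If step~1 returns instead of choosing an anchor, we obtain the following.

\begin{corollary}
\label{cor:pure}
The stable matchings, and likewise the dominant matchings, can be listed without repetition and with $O(m)$ delay, each with one even (resp., odd) certificate.
\end{corollary}

\subsubsection{Proof of Claim~\ref{clm:horn}.}
Round to the parity $\sigma$ opposite to $\pi$. We describe an anchored certificate $X$ by $Y=X\up$ and by Boolean variables $f_v$ that indicate the frozen vertices. Let $C_v$ consist of the permitted states in $\Sigma_v$ of parity $\sigma$, together with $P\up(v)$ if $P(v)$ is permitted.

If $P\up(v)\notin\Sigma_v$, then $P\up(v)$ is larger than all states in $\Sigma_v$ of parity $\sigma$. Indeed, either its height is 2, or $v$ is an unstable woman and $P\up(v)$ is $(1,\emptyset)$ or $(0,r)$ with $r\ne\emptyset$.

Write the clauses of Lemma~\ref{lem:pattern} for $Y$ and these chains $C_v$. They say that $Y$ satisfies every edge. Then add the following clauses.
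\begin{enumerate}[(a)]
\item If $P(v)$ is not permitted, add $\neg f_v$. Otherwise add $f_v\Rightarrow[Y(v)\ge P\up(v)]$ and $\neg f_v\vee\neg[Y(v)>P\up(v)]$. If $P(v)$ is permitted and $P\up(v)\notin\Sigma_v$, also add $[Y(v)\ge P\up(v)]\Rightarrow f_v$.
\item For each popular edge $(a,b)$, add $f_a\Rightarrow f_b$ and $f_b\Rightarrow f_a$.
\item For each edge $e=(a,b)$, add $f_b\wedge[p_e(Y(a))>q_e(P(b))]\Rightarrow f_a$.
\end{enumerate}
This is a Horn formula of size $O(m)$.

Every anchored certificate $X$ in $L$ gives a solution. Indeed, $X\up$ satisfies every edge, and (a) holds by the observation above. Clause (b) holds by Lemma~\ref{lem:tight}(i). Clause (c) is condition (C3) for an edge whose woman is frozen and whose man is not.

Conversely, given a solution, put $X(v)=P(v)$ if $f_v$ is true and $X(v)=Y(v)$ otherwise. By (a), each $X(v)$ is a permitted state in $\Sigma_v$ and $Y=X\up$. An edge with two frozen endpoints is satisfied because $P$ satisfies it, and an edge with none because $Y$ does. An edge $e=(a,b)$ with exactly one frozen endpoint is not popular, by (b). If that endpoint is $a$, then $p_e(X(a))<p_e(Y(a))\le q_e(X(b))$. If it is $b$, then (c) gives the inequality. By Lemma~\ref{lem:local}, $X$ is an anchored certificate in $L$.

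A satisfiable Horn formula has a least solution, which can be found in linear time~\cite{DG84}. It gives the required certificate $Q$. \qed

\section{The number of dominant matchings in a random instance}
\label{sec:count}
We now prove Theorem~\ref{thm:count}. To generate the men's preferences, give every pair $(a,b)\in A\times B$ an independent uniform {\em label} in $[0,1]$. A man prefers neighbors with smaller labels. Thus each entry on a woman's list is a man with a label, and the labeled lists of different women are independent. We ignore ties, which have probability 0.

Call an odd certificate {\em reduced} if lowering any one matched pair from height $1$ to height $-1$ violates (C3). Every dominant matching has a reduced certificate: take an odd certificate with the fewest vertices of height 1. So it suffices to bound the expected number of reduced certificates.

\subsection{An integral formula}
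Partition the men into $A_0$ (matched at height $-1$), $A_1$ (matched at height 1), and $U$ (unmatched). Let $H=A_1\cup U$ be the men of height 1, and let $j_i=|A_i|$. For a matched man $a$, let $x_a$ be the label of his matched edge. For $a\in U$, put $x_a=1$. With these data fixed, an entry $a$ with label $y$ is called
\begin{itemize}
\item {\em strong} if $a\in H$ and $y<x_a$;
\item {\em weak} if $a\in H$ and $y>x_a$, or if $a\in A_0$ and $y<x_a$;
\item {\em idle} otherwise.
\end{itemize}
On an edge outside the matching, these three types have $p_e=2,0,-2$, respectively. A woman of height $h$ has $q_e=h-1$ on the entries before her partner and $q_e=h+1$ on those after him. We therefore define two events for the list of a woman $b$:
\begin{itemize}
\item $\Up(a)$: the man $a$ is on the list and no strong entry precedes him;
\item $\Low(a)$: the man $a$ is on the list, no other entry is strong, and no weak entry precedes him.
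\end{itemize}
Neither event depends on the label of $a$ himself, and $\Low(a)\subseteq\Up(a)$.

If $b$ is matched to $a$, then (C3) holds on her edges at height 1 exactly when $\Up(a)$ occurs, and at height $-1$ exactly when $\Low(a)$ occurs. If she is unmatched, it holds exactly when all her entries are idle. Lowering a pair $(a,b)$ can violate (C3) only on the other edges of $b$. So being reduced means that $\Low(a)$ fails for every matched pair of height 1. Put
\[
\beta^b_0(a)=\Pr[\Low(a)],\qquad \beta^b_1(a)=\Pr[\Up(a)\setminus\Low(a)],\qquad \theta^b_\emptyset=\Pr[\text{all entries are idle}].
\]
Conditioned on the labels of the matched pairs, the events for different women are independent. Hence the expected number of reduced certificates with the given partition is $\int_{[0,1]^{A_0\cup A_1}}\Phi(x)\,dx$, where
\begin{equation}
\label{eq:phi}
\Phi(x)=\sum_{M}\ \prod_{a\in A_0}\beta_0^{M(a)}(a)\prod_{a\in A_1}\beta_1^{M(a)}(a)\prod_{b\text{ unmatched in }M}\theta^b_\emptyset
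\end{equation}
and $M$ ranges over the injections from $A_0\cup A_1$ to $B$.

\subsection{Bounding the integrand}
Let $\xi_a$ be the probability that an entry $a$ is strong, and $\eta_a$ the probability that it is not idle. So $(\xi_a,\eta_a)=(x_a,1)$ on $H$ and $(\xi_a,\eta_a)=(0,x_a)$ on $A_0$. Define
\[
w_0=\sum_{a\in A}\eta_a=|H|+\sum_{a\in A_0}x_a,\qquad w_1=\sum_{a\in A}\xi_a=|U|+\sum_{a\in A_1}x_a,
\]
\[
\theta^b_0=\sum_{a\in A}\eta_a\beta^b_0(a),\qquad\theta^b_1=\sum_{a\in H}\xi_a\beta^b_1(a).
\]
We omit the superscript when a single woman is under discussion.

\begin{lemma}
\label{lem:one}
For every woman, $\theta_0+\theta_1+\theta_\emptyset=1$.
\end{lemma}
\begin{proof}
Draw her list and all its labels afresh. The probability that $a$ is the first strong entry is $\xi_a(\beta_0(a)+\beta_1(a))$. The probability that there is no strong entry and $a$ is the first weak entry is $(\eta_a-\xi_a)\beta_0(a)$. These events, together with the event that all entries are idle, partition the probability space. \qed
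\end{proof}

To use Lemma~\ref{lem:one}, we would like to replace $\beta_i(a)$ in~(\ref{eq:phi}) by the weighted average $\theta_i/w_i$. An error of a constant factor per woman would be too large. The next claim provides the monotonicity that keeps the total error constant. We prove it after completing the count.

\begin{new-claim}
\label{clm:mono}
Let $a,a'$ be distinct men.
\begin{enumerate}[(1)]
\item If $\xi_a\le\xi_{a'}$ and $\eta_a\le\eta_{a'}$, then $\beta_0(a)\le\beta_0(a')$ and $\Pr[\Up(a)]\le\Pr[\Up(a')]$.
\item If $a,a'\in H$ and $x_a\le x_{a'}$, then $\beta_1(a)\le\frac{|H|}{|H|-1}\,\beta_1(a')$.
\end{enumerate}
\end{new-claim}

We also use a special case of the negative association of random permutations~\cite{JP83}. If $g_1,\ldots,g_j$ are nonnegative nondecreasing functions on $\{1,\ldots,j\}$ and $\tau$ is a uniformly random permutation, then
\begin{equation}
\label{eq:perm}
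\mathbb{E}\prod_{i}g_i(\tau(i))\le\prod_i\mathbb{E}\,g_i(\tau(i)).
\end{equation}
To see this, transpose two values of $\tau$: it follows that the conditional expectation of $\prod_{i\ge2}g_i(\tau(i))$ is nonincreasing in $\tau(1)$. Chebyshev's sum inequality then splits off the first factor, and we repeat.

\begin{lemma}
\label{lem:phi}
We have $\Phi(x)\le4\rho\,j_0!\,j_1!\,w_0^{-j_0}w_1^{-j_1}$, where $\rho\le1$, and $\rho\le nw_i$ whenever $j_i\ge1$. A factor with $j_i=0$ is read as $1$.
\end{lemma}
\begin{proof}
Fix the sets $B_0,B_1$ of women matched to $A_0,A_1$, and order each $A_i$ by the values $x_a$.

By Claim~\ref{clm:mono}(1), each $\beta^b_0$ is nondecreasing on $A_0$, and its values on $H$ are at least its values on $A_0$. Let $\mu$ be its unweighted average over $A_0$. Chebyshev's sum inequality gives $\mu\sum_{A_0}x_a\le\sum_{A_0}x_a\beta^b_0(a)$, and we also have $\mu|H|\le\sum_H\beta^b_0(a)$. Hence $\mu\le\theta^b_0/w_0$. By~(\ref{eq:perm}), the sum over all bijections from $A_0$ to $B_0$ contributes at most $j_0!\prod_{b\in B_0}(\theta^b_0/w_0)$.

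For $b\in B_1$ and $a\in H$, put $g^b(a)=\min\{\beta^b_1(a'):a'\in H,\ x_{a'}\ge x_a\}$. This function is nondecreasing in $x_a$. By Claim~\ref{clm:mono}(2), $g^b\le\beta^b_1\le\kappa g^b$, where $\kappa=|H|/(|H|-1)$ if $|H|\ge2$ and $\kappa=1$ otherwise. The preceding argument, with $A_1$ and $U$ in place of $A_0$ and $H$, shows that the average of $g^b$ over $A_1$ is at most $\theta^b_1/w_1$. Since $\kappa^{j_1}\le\kappa^{|H|}\le4$, the bijections from $A_1$ to $B_1$ contribute at most $4j_1!\prod_{b\in B_1}(\theta^b_1/w_1)$.

Summing over $B_0$ and $B_1$ gives the stated bound with
\[
\rho=\sum_{B_0,B_1}\ \prod_{b\in B_0}\theta^b_0\prod_{b\in B_1}\theta^b_1\prod_{b\notin B_0\cup B_1}\theta^b_\emptyset .
\]
By Lemma~\ref{lem:one}, we may let each woman $b$ independently draw an outcome $i\in\{0,1,\emptyset\}$ with probability $\theta^b_i$. Then $\rho$ is the probability of exactly $j_0$ outcomes 0 and $j_1$ outcomes 1. So $\rho\le1$, and if $j_i\ge1$ then $\rho\le\sum_b\theta^b_i\le nw_i$. \qed
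\end{proof}

\subsection{Summing over all partitions}
For $j\ge1$, let $\Sigma=x_1+\cdots+x_j$ and define
\[
I(k,j)=\binom{k+j}{j}\,j!\int_{[0,1]^j}\frac{dx}{(k+\Sigma)^j}\quad(k\ge1),\qquad
I(0,j)=j!\int_{[0,1]^j}\frac{\min(1,n\Sigma)}{\Sigma^j}\,dx .
\]
Put $I(k,0)=1$ for all $k\ge0$.

\begin{lemma}
\label{lem:beta}
For $k\ge1$ we have $I(k,j)\le(k+j)/k$. For $1\le j\le n$ we have $I(0,j)\le j(1+2\ln n)$.
\end{lemma}
\begin{proof}
Let $k,j\ge1$. Substituting $j!\,w^{-j}=j\int_0^\infty y^{j-1}e^{-yw}dy$ and integrating over $x$, we get
\[
j!\int\frac{dx}{(k+\Sigma)^j}=j\int_0^\infty e^{-ky}(1-e^{-y})^j\,\frac{dy}{y}\le j\int_0^\infty e^{-ky}(1-e^{-y})^{j-1}dy=\frac{j!\,(k-1)!}{(k+j-1)!}.
\]
This gives the first bound. The density of $\Sigma$ at $w$ is at most $w^{j-1}/(j-1)!$. Hence $I(0,j)\le j\int_0^j\min(1,nw)\,dw/w=j(1+\ln(nj))$, which gives the second. \qed
\end{proof}

In particular, for $1\le t\le n$,
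\begin{equation}
\label{eq:sum}
\sum_{u=0}^{t}I(u,t-u)\le t(1+2\ln n)+\sum_{u=1}^t\frac tu\le t(2+3\ln n).
\end{equation}

\paragraph{Dominant matchings.}
We may assume $A\ne\emptyset$. There are $\binom{|A|}{t}\binom tu$ partitions with $|H|=t$ and $|U|=u$. The quantities $w_0$ and $w_1$ depend on disjoint sets of variables. In Lemma~\ref{lem:phi} we use $\rho\le\min(1,nw_0)$ if $t=0$, we use $\rho\le\min(1,nw_1)$ if $t>u=0$, and we use $\rho\le1$ otherwise. So the expected number of reduced certificates is at most
\[
4\sum_{t=0}^{|A|}I(t,|A|-t)\sum_{u=0}^tI(u,t-u)\ \le\ 4n(1+2\ln n)+4\sum_{t=1}^{|A|}\frac nt\cdot t(2+3\ln n)\ =\ O(n^2\log n).
\]

\paragraph{Stable matchings.}
Take $A_0=\emptyset$, so that an entry is strong exactly when the man prefers this woman to his assignment. The matching is stable if and only if $\Up(M(b))$ holds for each matched woman $b$ and no unmatched woman has a strong entry. Considering the first strong entry of a list shows that
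\[
\sum_a\xi_a\Pr[\Up(a)]+\Pr[\text{no strong entry}]=1 .
\]
Moreover, $\Pr[\Up(a)]$ is nondecreasing in $x_a$ by Claim~\ref{clm:mono}(1). So the proof of Lemma~\ref{lem:phi} applies with $g^b(a)=\Pr[\Up(a)]$ and $\kappa=1$. By~(\ref{eq:sum}), the expected number of stable matchings is at most $\sum_uI(u,|A|-u)\le n(2+3\ln n)$. This proves Theorem~\ref{thm:count}, once Claim~\ref{clm:mono} is established.

\subsubsection{Proof of Claim~\ref{clm:mono}.}
The distribution of the unlabeled list is invariant under exchanging the names $a$ and $a'$. So the probabilities of $\Low(a)$ and $\Up(a)$ equal those of $\Low(a')$ and $\Up(a')$ in a modified experiment, in which the type of the entry $a$ is drawn with the probabilities of $a'$. Order the types as idle $<$ weak $<$ strong. Under the hypothesis of (1), we can couple the experiments so that the modification only raises the type of $a$. Raising a type can only destroy the two events, and (1) follows.

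For (2), let $\Gamma$ be the event that $\Low(a')$ holds and $a$ is on the list. The two experiments coincide when $a$ is absent, so $\beta_0(a')-\beta_0(a)\le\Pr[\Gamma]$. Together with (1), this gives
\[
\beta_1(a)=\Pr[\Up(a)]-\beta_0(a)\le\beta_1(a')+\Pr[\Gamma].
\]
It remains to show that $(|H|-1)\Pr[\Gamma]\le\beta_1(a')$.

In the events below, $a'$ is on the list and his own type is ignored. For each $c\in H\setminus\{a'\}$, define:
\begin{itemize}
\item $R_c$: the man $c$ follows $a'$ on the list, no entry other than $c$ is strong, and no weak entry precedes $a'$;
\item $E_c$: either $c$ is the only strong entry and follows $a'$, or there is no strong entry and the first weak entry is $c$, who precedes $a'$.
\end{itemize}
The events $E_c$ are pairwise disjoint, and each is contained in $\Up(a')\setminus\Low(a')$. So it suffices to prove that $\Pr[\Gamma]\le\Pr[R_c]\le\Pr[E_c]$ for every $c$. We will use the fact that an entry from $H$ is never idle.

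\smallskip
\noindent{\em The first inequality.} Under $\Low(a')$, every other man of $H$ on the list is weak and follows $a'$. Hence $\Gamma\subseteq R_a$, which settles the case $c=a$. Let $c\ne a$. The part of $\Gamma$ in which $c$ is on the list is contained in the part of $R_c$ in which $a$ is on the list. The rest of $\Gamma$ is contained in the event ``$R_a$ holds and $c$ is absent''. This event does not depend on the type of $a$. By exchanging the names $a$ and $c$, it has the same probability as ``$R_c$ holds and $a$ is absent''. Adding the two parts gives $\Pr[\Gamma]\le\Pr[R_c]$.

\smallskip
\noindent{\em The second inequality.} Suppose $R_c$ holds. If $c$ is strong, then the first alternative of $E_c$ holds. If $c$ is weak, exchange the positions of $c$ and $a'$, with each man keeping his label. Then the second alternative holds. This exchange is a measure-preserving bijection and the two alternatives are disjoint, so $\Pr[R_c]\le\Pr[E_c]$. \qed

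\section{The min-cost popular matching problem}
\label{sec:opt}
Let $G$ have $N_s$ stable matchings and $N_d$ dominant matchings. Our algorithm is as follows.
\begin{enumerate}
\item List the stable matchings $S$, and list the dominant matchings $D$ with one odd certificate $Q_D$ each.
\item For each pair $(S,D)$, find a cheapest splice of $(S,0)$ and $Q_D$.
\item Return the cheapest matching found.
\end{enumerate}

\paragraph{Correctness of the algorithm.}
By Corollary~\ref{cor:structure}, the matchings over which step~2 optimizes are exactly the popular matchings.

\paragraph{Running time of the algorithm.}
Step~1 takes $O((N_s+N_d)m)$ time by Corollary~\ref{cor:pure}. Fix a pair $(S,D)$, and let $z$ be the incidence vector of a closed set $T$ in the digraph of Lemma~\ref{lem:splice}. The incidence vector $\chi$ of the matching of $X^T$ is an affine function of $z$:
\begin{equation}
\label{eq:affine}
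\chi_{(a,b)}=z_a\,\chi^S_{(a,b)}+(1-z_a)\,\chi^D_{(a,b)} .
\end{equation}
So step~2 asks for a closed set of minimum weight, which takes one minimum cut computation~\cite{Pic76}. In total we compute $N_sN_d$ minimum cuts.

\paragraph{The extended formulation.}
The convex hull of the closed sets is given by $0\le z\le1$ and $z_u\le z_v$ for all arcs $u\to v$, since this system is totally unimodular. It has $O(m)$ inequalities. By~(\ref{eq:affine}), the popular matching polytope is the convex hull of affine images of $N_sN_d$ such polytopes. Balas's formulation for a union of polytopes~\cite{Bal98} uses the inequalities of all the pieces and one more per piece. This gives $O(N_sN_d\,m)$ inequalities.

\medskip
By Theorem~\ref{thm:count} and Markov's inequality, with probability at least $1-\varepsilon$ a random instance has both $N_s=O(\varepsilon^{-1}n\log n)$ and $N_d=O(\varepsilon^{-1}n^2\log n)$. This event does not involve the costs, and Theorem~\ref{thm:main} follows.

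The same event settles, for random instances, the three bipartite problems raised at the end of~\cite{CK}.

\begin{corollary}
With probability at least $1-1/n$, each of the following can be found in a random instance, or shown not to exist, in polynomial time: a popular matching that contains any given set of edges, a largest popular matching that contains any given edge, and a popular matching that is neither stable nor dominant.
\end{corollary}
\begin{proof}
For the first problem, give cost $-1$ to the given edges and cost 0 to the others. For the second, give cost $-n$ to the given edge and cost $-1$ to the others. For the third, use Theorem~\ref{thm:list} to list up to $N_s+N_d+1$ popular matchings, and compare them with the lists from step~1. \qed
\end{proof}

\subsubsection{Conclusions and open problems.}
We showed that popular matchings can be listed with linear delay in every bipartite instance with strict preferences. We also showed that, with high probability, any linear cost can be minimized over them in polynomial time when the lists are uniformly random. We have not shown that the {\em expected} running time is polynomial. This would follow from a polynomial bound on $\mathbb{E}[N_sN_d]$.

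The bound $O(n^2\log n)$ is unlikely to be tight, because it mostly estimates the probability $\rho$ by 1. Is the expected number of dominant matchings always $O(n\log n)$? Finally, Claim~\ref{clm:mono} relies on all men being equally likely to appear on a list. Does Theorem~\ref{thm:main} remain true when some men are much more sought after than others?

\begin{thebibliography}{99}

\bibitem{Bal98} E.~Balas. Disjunctive programming: properties of the convex hull of feasible points. {\em Discrete Applied Mathematics}, 89:3--44, 1998.

\bibitem{CK} \'A.~Cseh and T.~Kavitha. Popular edges and dominant matchings. {\em Mathematical Programming}, 172:209--229, 2018. Section numbers and open problems refer to arXiv:1508.00614 (August 2015).

\bibitem{DG84} W.~F. Dowling and J.~H. Gallier. Linear-time algorithms for testing the satisfiability of propositional Horn formulae. {\em Journal of Logic Programming}, 1:267--284, 1984.

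\bibitem{FK} Y.~Faenza and T.~Kavitha. Quasi-popular matchings, optimality, and extended formulations. {\em Mathematics of Operations Research}, 47, 2022. arXiv:1904.05974.

\bibitem{FKPZ} Y.~Faenza, T.~Kavitha, V.~Powers, and X.~Zhang. Popular matchings and limits to tractability. In {\em SODA}, 2019. arXiv:1805.11473.

\bibitem{Fed92} T.~Feder. A new fixed point approach for stable networks and stable marriages. {\em Journal of Computer and System Sciences}, 45:233--284, 1992.

\bibitem{GS62} D.~Gale and L.~S. Shapley. College admissions and the stability of marriage. {\em American Mathematical Monthly}, 69:9--15, 1962.

\bibitem{Gar75} P.~G\"ardenfors. Match making: assignments based on bilateral preferences. {\em Behavioral Science}, 20:166--173, 1975.

\bibitem{Gus87} D.~Gusfield. Three fast algorithms for four problems in stable marriage. {\em SIAM Journal on Computing}, 16:111--128, 1987.

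\bibitem{GI89} D.~Gusfield and R.~W. Irving. {\em The Stable Marriage Problem: Structure and Algorithms}. MIT Press, 1989.

\bibitem{HK13} C.-C. Huang and T.~Kavitha. Popular matchings in the stable marriage problem. {\em Information and Computation}, 222:180--194, 2013.

\bibitem{JP83} K.~Joag-Dev and F.~Proschan. Negative association of random variables with applications. {\em Annals of Statistics}, 11:286--295, 1983.

\bibitem{Kav16} T.~Kavitha. Popular half-integral matchings. In {\em ICALP}, 2016.

\bibitem{Kav18} T.~Kavitha. Max-size popular matchings and extensions. arXiv:1802.07440, 2018.

\bibitem{Kav20} T.~Kavitha. Min-cost popular matchings. In {\em FSTTCS}, 2020.

\bibitem{Knu76} D.~E. Knuth. {\em Mariages Stables}. Les Presses de l'Universit\'e de Montr\'eal, 1976.

\bibitem{Mah06} M.~Mahdian. Random popular matchings. In {\em ACM Conference on Electronic Commerce}, 2006.

\bibitem{MI11} E.~McDermid and R.~W. Irving. Popular matchings: structure and algorithms. {\em Journal of Combinatorial Optimization}, 22:339--358, 2011.

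\bibitem{Pic76} J.-C. Picard. Maximal closure of a graph and applications to combinatorial problems. {\em Management Science}, 22:1268--1272, 1976.

\bibitem{Pit89} B.~Pittel. The average number of stable matchings. {\em SIAM Journal on Discrete Mathematics}, 2:530--549, 1989.

\bibitem{Pit24} B.~Pittel. On constrained matchings, stable under random preferences. arXiv:2406.10319, 2024.

\bibitem{PS24} A.~Potukuchi and S.~Singh. Unbalanced random matching markets with partial preferences. arXiv:2402.09667, 2024.

\bibitem{Uno03} T.~Uno. Two general methods to reduce delay and change of enumeration algorithms. Technical report, National Institute of Informatics, Tokyo, 2003.

\end{thebibliography}
\end{document}
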